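# The Minimax Price of Unknown Bias in Conformal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal prediction (CP) attaches calibrated intervals to the metrics reported by an imaging pipeline, but these metrics are often biased. Cheung et al. showed that an additive bias can lengthen symmetric intervals and leaves asymmetric intervals unchanged. This leaves open how much length must be lost when the bias is unknown, and which interval loses least. We answer both questions. For symmetric unimodal errors of bounded variance, with no smoothness assumption, the minimax excess expected length over the exactly debiased interval is of order $n^{-3/4}$ for $n$ calibration points. Neither standard remedy attains this rate. In the worst case the asymmetric interval loses at least order $n^{-1/2}$, and split CP with any score learned from held-out residuals loses at least order $n^{-9/14}$. We attain the rate with a bias-invariant rule that also adapts optimally to skew and has exactly the Beta coverage law of split CP. Finally, we prove a converse to the constructions of Tukey and Fraser: a data-driven division of the miscoverage between the two tails preserves that law if and only if it ignores the residuals inside the interval it returns.

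## 1 Introduction

Clinical decisions often rest on a scalar metric, such as an organ volume, computed from a reconstructed image. CP turns a prediction of that metric into an interval with distribution-free coverage [2, 3]. The interval can be calibrated symmetrically, from absolute residuals, or asymmetrically, from each tail separately [4, 5]. Cheung et al. [1] observed that reconstruction pipelines produce biased metrics. They proved that a bias $b$ adds at most $2|b|$ to the symmetric length and nothing to the asymmetric length, and they recommended the asymmetric formulation for biased or skewed residuals. An interval can, however, be unaffected by bias and still be longer than necessary.

In this paper we determine the unavoidable cost of not knowing the bias. Earlier guarantees for learning a short interval stop at order $n^{-1/2}$. Frey [6] calibrates the shortest empirical interval by adding order $\sqrt n$ spacings. Gao et al. [7] and Le Bars and Humbert [8] split the sample and compare with the population optimum, without assuming unimodality. Selection among fixed scores is studied in [9, 10], and Wang [11] analyzes tail allocations chosen independently of the calibration data. To isolate the effect of bias, we compare with the best conformal predictor that knows the error law and has the same number of calibration points. We prove:

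1. For symmetric unimodal errors with unknown bias, the minimax excess length is of order $n^{-3/4}$. One rule attains it and is also optimally adaptive to skew (Props. 1 and 4, Cor. 1).
2. The asymmetric interval and all split methods with a learned score miss this rate by a power of $n$ (Prop. 2).
3. A data-driven tail allocation keeps the coverage law of split CP if and only if it is blind to the interior of its interval (Prop. 3). Such rules cannot be consistent for all densities (Cor. 2).

These results matter in two ways. They replace the comparison of two formulations by an optimum over all conformal predictors. They also identify exactly which calibration data may be reused to choose the tail allocation. That excluded points may be reused goes back to Tukey [13] and Fraser [14], and is closely related to the theory of stopping sets [16]. To our knowledge the converse is new. Its closest predecessor is Robbins's characterization of continuous one-sided tolerance limits [15].

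## 2 Background: Split CP

We observe calibration residuals $R_i=Y_i-\hat Y_i$ for $i\le n$. A *predictor* maps them measurably, and possibly at random, to a set $C\subset\mathbb R$ and reports $\hat Y_{n+1}+C$. Its length $|C|$ is its Lebesgue measure. A bias $b$ in the predictions shifts every residual by $-b$. Fix $\alpha\in(0,1/2)$ and put
$$m=\lfloor\alpha(n+1)\rfloor,\qquad k=n+1-m,\qquad \beta=k/(n+1).$$
Then $2m\le n$, and we assume $m\ge2$. A predictor is *valid* if $\mathbb P[R_{n+1}\in C]\ge\beta$ whenever $R_1,\dots,R_{n+1}$ are exchangeable. Unless stated otherwise, $\lesssim,\gtrsim,\asymp$ and $O(\cdot)$ hide constants depending only on $\alpha$, and statements involving them hold for all large $n$.

Split CP with a score $s$ returns $\{s\le q\}$, where $q$ is the $k$-th smallest calibration score. The symmetric formulation takes $s(y)=|y|$. Let $x_1\le\dots\le x_n$ be the sorted residuals, with $x_0=-\infty$ and $x_{n+1}=\infty$, and define the *windows*
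$$W_\tau=[x_\tau,x_{\tau+k}],\qquad 0\le\tau\le m.$$
The asymmetric formulation with equal tails is $[x_{\lfloor m/2\rfloor},x_{n+1-\lfloor m/2\rfloor}]$, which contains $W_{\lfloor m/2\rfloor}$. For i.i.d. residuals, the *coverage* $V$ of $C$ is its mass under the residual law.

**Lemma 1.** *A fixed window is valid, and so is split CP with a fixed score. For i.i.d. residuals with a density, the coverage of a fixed window has the $\mathrm{Beta}(k,m)$ law. The coverage of split CP has this law if the scores have no ties, and is stochastically larger otherwise.*

**Proof.** These facts are standard; see [2, 12, 17]. ∎

Let $\mathcal U$ be the class of unimodal densities with variance at most 1. Let $\mathcal S\subset\mathcal U$ consist of those symmetric about some point. Both classes are closed under shifts, so the bias is arbitrary.

Each $f\in\mathcal U$ has nested highest-density intervals, one for each mass $v\in(0,1)$, obtained by interpolating between its level sets. Their length $\Lambda_f(v)$ is the least length of any set of mass $v$. The *oracle* is split CP with these intervals as the sublevel sets of its score. Its expected length, and the *excess length* of a predictor, are
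$$L^*(f)=\mathbb E\,\Lambda_f(V^*),\quad V^*\sim\mathrm{Beta}(k,m),\qquad \mathcal E(C,f)=\mathbb E_f|C|-L^*(f).$$
For $f\in\mathcal S$, the oracle is the symmetric formulation after exact removal of the bias. Its length is the quantity $L^0_{sym}$ of [1].

The next lemma is a quantitative form of the known Neyman–Pearson optimality of the oracle [18, 19]. Given $R_1,\dots,R_{n+1}$, let $N(H)$ count those in $H$. Let $\phi_i$ be the probability that the predictor covers $R_i$ when run on the other $n$ residuals in random order. Put
$$\rho_H=\sum_i\phi_i\mathbf 1\{R_i\notin H\}-(k-N(H))_+ .$$
We say that $f$ has a *jump $\Delta$ at $H$* if $\inf_{H^c}1/f\ge\sup_H1/f+\Delta$.

**Lemma 2.** *Let $C$ be valid and $f\in\mathcal U$. Then $\sum_i\phi_i\ge k$, $\rho_H\ge0$ for all $H$, and $\mathcal E(C,f)\ge0$. If $f$ has a jump $\Delta$ at $H$, then $\mathcal E(C,f)\ge\Delta\,\mathbb E\rho_H/(n+1)$.*

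**Proof.** Validity for a random permutation of a fixed sample gives $\sum_i\phi_i\ge k$, and hence $\rho_H\ge0$. With $H^u=\{1/f\le u\}$,
$$(n+1)\,\mathbb E|C|\ge\mathbb E\sum_i\frac{\phi_i}{f(R_i)}=\int_0^\infty\mathbb E\sum_i\phi_i\mathbf 1\{R_i\notin H^u\}\,du .$$
For the oracle this is an equality. Moreover, the oracle covers exactly $k$ points of largest density, so its $\rho_{H^u}$ vanish. Subtracting gives $(n+1)\mathcal E(C,f)\ge\int_0^\infty\mathbb E\rho_{H^u}\,du$. Under a jump, $H^u=H$ for an interval of $u$ of length $\Delta$. ∎

## 3 Theoretical Analysis

We begin with what no valid predictor can do. The hardest symmetric errors have a small jump at the edge of the optimal interval. Let $\varphi$ be the standard normal density. For $\Delta,\delta\to0$, define the *Gaussian pair*
$$f_0\propto\varphi\cdot(1+\Delta\mathbf 1_{H_0}),\qquad f_1=f_0(\cdot-\delta),\qquad H_1=H_0+\delta,$$
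where $H_0$ is the interval centred at 0 with $f_0$-mass $\beta$. Each $f_l$ lies in $\mathcal S$ and has a jump $\gtrsim\Delta$ at $H_l$. Since $f_1/f_0=e^{\delta x-\delta^2/2}(1+O(\Delta)\mathbf 1_{H_0\triangle H_1})$,
$$\int f_1^2/f_0-1=\int(f_1/f_0-1)^2f_0\lesssim\delta^2+\Delta^2\delta.\tag{1}$$

**Proposition 1.** *Every sequence of valid predictors satisfies:*

*(a) $\sup_{f\in\mathcal S}\mathcal E(C,f)\gtrsim n^{-3/4}$.*

*(b) $\sup_{f\in\mathcal U}\mathcal E(C,f)\gtrsim n^{-1/2}$.*

*(c) If $\sup_{f\in\mathcal S}\mathcal E(C,f)\le n^{-1/2-\kappa}$ for a fixed $\kappa>0$ and all large $n$, then $\sup_{f\in\mathcal U}\mathcal E(C,f)\gtrsim\sqrt{\kappa\log n/n}$.*

**Proof.** We use a two-point argument in the style of Brown and Low [23]. Let $f_0,f_1\in\mathcal U$ have jumps $\gtrsim\Delta$ at $H_0,H_1$. Write $P_l$ for the law of $n+1$ residuals under $f_l$, and put $\mathcal E_l=\mathcal E(C,f_l)$ and $\chi=(\int f_1^2/f_0)^{n+1}$. For $s>0$ consider the event
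$$\mathcal A=\{N(H_0)\ge k,\ N(H_1)\ge k,\ N(H_0\cap H_1)\le k-s\}.$$
On $\mathcal A$ we have $\rho_{H_0}+\rho_{H_1}\ge\sum_i\phi_i\mathbf 1\{R_i\notin H_0\cap H_1\}\ge s$. By Cauchy–Schwarz,
$$P_1(\mathcal A)\le P_1(\rho_{H_1}\ge s/2)+\big(\chi P_0(\rho_{H_0}\ge s/2)\big)^{1/2}.$$
Markov's inequality and Lemma 2 now give, with $\eta=\Delta s/n$,
$$P_1(\mathcal A)\lesssim\mathcal E_1/\eta+(\chi\mathcal E_0/\eta)^{1/2}.\tag{2}$$

For (a), take the Gaussian pair with $\Delta=n^{-1/4}$ and $\delta=n^{-1/2}$. By (1), $\chi\lesssim1$. Under $P_1$, each of the strips $H_0\setminus H_1$ and $H_1\setminus H_0$ contains $(a+o_P(1))\sqrt n$ points, where $a>0$ is the value of $\varphi$ at the normal $\alpha/2$-quantile. The count $N(H_1)$ is binomial with mean $k$. By the central limit theorem, $N(H_1)-k\in[a\sqrt n/4,a\sqrt n/2]$ with probability bounded below. Hence $P_1(\mathcal A)\gtrsim1$ for $s=a\sqrt n/4$. Then $\eta\asymp n^{-3/4}$, and (2) gives $\max(\mathcal E_0,\mathcal E_1)\gtrsim\eta$.

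For (b) and (c), take $f_l\propto1+\Delta\mathbf 1_{H_l}$ on $[0,1]$. Here $H_0$ is centred at $1/2$ with length $1-3\alpha/4$, and $H_1=H_0+\alpha/3$. Then $f_0\in\mathcal S$, $f_1\in\mathcal U$ and $\chi\le e^{(n+1)\Delta^2}$. The overlap $H_0\cap H_1$ has length $1-13\alpha/12$. So if $\Delta\to0$ and $s=\alpha n/20$, then $P_1(\mathcal A)\to1$ and $\eta\asymp\Delta$. The choice $\Delta=n^{-1/2}$ proves (b). For (c) take $\Delta^2=\kappa\log n/(n+1)$. Then $\chi\le n^\kappa$ and $\chi\mathcal E_0/\eta\to0$, so $\mathcal E_1\gtrsim\Delta$. ∎

The two densities in (a) differ only by a shift. The bound therefore holds even when the shape of the errors is known and only the bias is not.

Next we examine the two standard remedies for bias. The first is the asymmetric formulation. The second is *split CP with a learned score*. It uses $n_1\ge0$ residuals to choose any score, for example $|y+\hat b|$ with $\hat b$ an estimate of the bias. It then calibrates that score at level $1-\alpha$ on the other $n_2=n-n_1$ residuals.

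**Proposition 2.** *(a) Every fixed window, and hence the asymmetric formulation, has $\sup_{f\in\mathcal S}\mathcal E(C,f)\gtrsim n^{-1/2}$.*

*(b) Split CP with a learned score has $\sup_{f\in\mathcal S}\mathcal E(C,f)\gtrsim n^{-9/14}$, for every $n_1$ and every learning algorithm.*

**Proof.** Let $f_\square\propto1+\mathbf 1_H$ on $[0,1]$, where $H$ is centred at $1/2$ and has $f_\square$-mass $1-\alpha$. For some $a\in(1/2,1)$, this density has a jump $a$ at $H$ and $\Lambda_{f_\square}(v)=av+a(v-1+\alpha)_+$.

(a) By symmetry assume $\tau\le m/2$. Among $n+1$ residuals from $f_\square$, the window has $\phi_i=1$ for ranks $\tau+1,\dots,\tau+k$. Let $N_-$ and $N_+$ count the residuals left and right of $H$. By the central limit theorem, the event $\{N_-\ge m/2+\sqrt n,\ N_-+N_+\le m\}$ has probability bounded below. On it, $\rho_H\ge N_--\tau\ge\sqrt n$. Lemma 2 gives the claim.

(b) Suppose first that $n_1>n^{6/7}$. For $B\sim\mathrm{Beta}(pM,(1-p)M)$, direct integration and Stirling's formula give
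$$\mathbb E(B-p)_+=\frac{p^{pM}(1-p)^{(1-p)M}}{M\,\mathrm B(pM,(1-p)M)}=\sqrt{\frac{p(1-p)}{2\pi M}}\;e^{O(1/M)},$$
uniformly for $M\ge1$ and $p$ near $1-\alpha$. By Lemma 1, the coverage of the split method is stochastically at least $B$ with $p=1-\alpha$ and $M=n_2+1$. The oracle has $p=\beta=1-\alpha+O(1/n)$ and $M=n+1$. Since $|C|\ge\Lambda_{f_\square}(V)$,
$$\mathcal E(C,f_\square)\ge a\sqrt{\frac{\alpha(1-\alpha)}{2\pi}}\left(\frac{e^{O(1/(n_2+1))}}{\sqrt{n_2+1}}-\frac1{\sqrt{n+1}}\right)-O(1/n)\gtrsim n_1n^{-3/2}\ge n^{-9/14}.$$

Now suppose $n_1\le n^{6/7}$. Take the Gaussian pair with $\Delta=n^{-3/14}$ and $\delta=n^{-3/7}$. Write $F_l$ for the measure with density $f_l$, and $\lambda$ for the midpoint of the jump of $1/f_l$. Integrating $(\mathbf 1_C-\mathbf 1_{H_l})(1/f_l-\lambda)$ against $F_l$ gives, for a constant $c>0$,
$$|C|\ge|H_l|+\lambda(F_l(C)-\beta)+c\Delta F_l(C\triangle H_l).$$
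For $v\le1-\alpha/2$ we have $|\Lambda_{f_l}'(v)-\lambda|\lesssim\Delta+|v-\beta|$, and larger values of $V^*$ contribute an exponentially small amount to $L^*$. Hence $L^*(f_l)\le|H_l|+O(\Delta n^{-1/2})$. Since $\mathbb EF_l(C)\ge\beta-1/n$,
$$\mathcal E(C,f_l)\ge c\Delta\,\mathbb E F_l(C\triangle H_l)-O(\Delta n^{-1/2}).$$

Fix the learned score, and let $C_l$ be the set obtained by calibrating it on a sample from $f_l$. The sets $C_0$ and $C_1$ are nested. If $C_0\subset C_1$, each point of $H_0\setminus H_1$ lies in $C_0\triangle H_0$ or in $C_1\triangle H_1$. If $C_1\subset C_0$, the same holds for $H_1\setminus H_0$. Either way, $\sum_lF_l(C_l\triangle H_l)\gtrsim\delta$.

By (1), the two laws of the $n_1$ training residuals have bounded $\chi^2$-divergence, so the minimum of their densities has integral $\gtrsim1$. Integrating against this minimum yields $\sum_l\mathcal E(C,f_l)\gtrsim\Delta\delta=n^{-9/14}$, because $n^{-1/2}=o(\delta)$. ∎

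Both remedies thus fall short of Prop. 1(a). This suggests choosing the window from the same data that calibrate it, and we now determine when that leaves the coverage law intact.

An *allocation rule* returns $W_\tau$ with probability $p_\tau(x_1,\dots,x_n)$, where the $p_\tau$ are measurable and sum to 1. It is *exact* if its coverage is $\mathrm{Beta}(k,m)$ for every residual density. It is *blind* if each $p_\tau$ agrees almost everywhere with a function that does not depend on the interior points $x_{\tau+1},\dots,x_{\tau+k-1}$.

**Proposition 3.** *An allocation rule is exact if and only if it is blind. A rule that is blind with no exceptional set is also valid.*

**Proof.** *Step 1: a counting identity.* For a set $z$ of $N\ge n$ reals, let $\mathcal P_\tau(z)$ be the family of $n$-subsets containing the $\tau$ smallest and the $m-\tau$ largest points of $z$. These are the subsets whose window $W_\tau$ contains the rest of $z$, and there are $\binom{N-m}{k-1}$ of them. Put
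$$T(z)=\sum_\tau\sum_{x\in\mathcal P_\tau(z)}p_\tau(x),$$
and $T(z)=0$ if $N<n$. The moment $\mathbb EV^{N-n}$ is the probability of covering $N-n$ fresh residuals. It therefore equals $\mathbb ET(z)/\binom Nn$ for an i.i.d. sample $z$.

A fixed window is exact and has $T=\binom{N-m}{k-1}$, and moments determine a law on $[0,1]$. By completeness of the order statistics [25], a bounded symmetric function with mean zero under every i.i.d. law with a density vanishes almost everywhere. Hence a rule is exact if and only if
$$T(z)=\binom{N-m}{k-1}\quad\text{for all }N\ge n\text{ and almost every }z.\tag{3}$$

*Step 2: blind rules.* For a blind rule, $p_\tau$ is constant on $\mathcal P_\tau(z)$. Since $2m\le n$, one subset belongs to every $\mathcal P_\tau(z)$, so these constants sum to 1. This proves (3). If there is no exceptional set, the same count over index sets applies to every sorted $z$ with $N=n+1$, ties included. It shows that on average at least $k$ points of $z$ are covered when left out, which is validity.

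*Step 3: mixed differences.* Now assume (3). Let $\mathcal X$ be an infinite i.i.d. Gaussian sample. Almost surely it is dense and (3) holds for all its finite subsets. All points below lie in $\mathcal X$.

A *move* changes one point of a configuration without passing another. Two configurations of equal size in an interval are joined by moves: lower each to their coordinatewise minimum, from left to right.

Take $s_1<s_1'<\dots<s_d<s_d'$. Deleting the intervals $[s_l,s_l']$ leaves open *cells*, numbered $0,\dots,d$ from the left. For a finite set $x$ in the cells and a function $F$ of finite sets, put
$$\partial F(x)=\sum_{t_l\in\{s_l,s_l'\}}(-1)^{\#\{l:\,t_l=s_l\}}F(x\cup\{t_1,\dots,t_d\}).$$
Call the $t_l$ *marks*. Suppose $x$ has $n-d$ points, with $n_c$ of them in cell $c$. The counts $\mathbf n$ determine the ranks of the marks. Call $(\tau,\mathbf n)$ *inner* if some mark is an interior point of $W_\tau$.

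We claim that $\partial p_\tau(x)=0$ whenever $(\tau,\mathbf n)$ is inner. For $d=1$ this says that moving an interior point never changes $p_\tau$, which gives blindness by Fubini's theorem. We use downward induction on $d$; the claim is vacuous for $d>n$.

Assume the claim for $d+1$. A move of a point of $x$ within its cell changes $\partial p_\tau(x)$ by a $(d+1)$-fold difference. This has two consequences:

- For inner pairs, $\partial p_\tau(x)$ is a constant $a_{\tau,\mathbf n}$.
- For the other pairs, $\partial p_\tau(x)$ does not depend on the interior points.

*Step 4: a generating function.* The $n$ points cut the line into $n+1$ gaps, of which $k$ form the window. Of the $n_c+1$ gaps belonging to cell $c$, let $i_c$ be inside the window and $o_c$ outside it. A pair is inner exactly when at least two of the $i_c$ are positive, and then all $i_c\le k-1$.

Let $z$ have $N_c$ points in cell $c$. By (3), $\partial T(z)=0$. The subsets that omit a mark cancel in $\partial T(z)$. The inner terms contribute
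$$\sum_{\text{inner}}a_{\tau,\mathbf n}M_{\tau,\mathbf n}(\mathbf N),\qquad\text{where}\quad\sum_{\mathbf N}M_{\tau,\mathbf n}(\mathbf N)\prod_c\xi_c^{N_c}=\prod_c\frac{\xi_c^{\,n_c}}{(1-\xi_c)^{i_c}}.\tag{4}$$
Indeed, a subset is specified by distributing the $N_c-n_c$ omitted points of each cell among its $i_c$ inside gaps.

Suppose some $N_c>2m$. In a term that is not inner, every mark is among the $\tau$ smallest or $m-\tau$ largest points, so all remaining points lie in cell $c$. By Step 3, these terms total $\kappa\binom{|z|+d-m}{k-1}$, where $\kappa$ does not change when points are inserted between the $m$ smallest and $m$ largest points of cell $c$. Insert such points and let $N_c\to\infty$. The binomial coefficient grows like $N_c^{k-1}$, while the inner terms grow at most like $N_c^{k-2}$. Hence $\kappa=0$.

The first sum in (4) therefore vanishes whenever $\max_cN_c>2m$. In other words,
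$$\Phi=\sum_{\text{inner}}a_{\tau,\mathbf n}\prod_c\frac{\xi_c^{\,n_c}}{(1-\xi_c)^{i_c}}$$
is a polynomial.

*Step 5: linear independence.* For $l\ge1$ and a rational function of one variable $\xi$, let $\mathcal I_l$ be the coefficient of $(1-\xi)^{-l}$ in its expansion at 1. Let $\mathcal O_l$ be the coefficient of $\xi^{l-1}$ in its expansion at infinity. The factor of cell $c$ has a pole of order $i_c$ at 1 and degree $n_c-i_c=o_c-1$. So $\mathcal I_l$ sends it to 0 if $i_c<l$ and to 1 if $i_c=l$. Likewise $\mathcal O_l$ sends it to 0 if $o_c<l$ and to $\pm1$ if $o_c=l$.

For an inner pair, let $\ell$ be the last cell with a gap left of the window, with $\ell=-1$ if there is none. Let $\ell'$ be the last cell with a gap inside the window. Then $\ell<\ell'$. Put $\sigma_c=i_c$ for $\ell<c\le\ell'$ and $\sigma_c=o_c$ otherwise, so that all $\sigma_c\ge1$.

The triple $(\ell,\ell',\sigma)$ determines the pair. Indeed, $\tau=\sum_{c\le\ell}\sigma_c$. The only unrecorded counts that can be nonzero are $i_\ell$ and $o_{\ell'}$, and these follow from $\sum i_c=k$ and $\sum o_c=m$.

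Suppose some coefficient is nonzero. Among such pairs choose one that maximizes $\ell+\ell'$, and then $\sum_c\sigma_c$. Apply $\mathcal I_{\sigma_c}$ in the variables with $\ell<c\le\ell'$ and $\mathcal O_{\sigma_c}$ in the others. This annihilates the polynomial $\Phi$, because at least one $\mathcal I$ is used.

A surviving term has an inside gap in cell $\ell'$. If $\ell\ge0$, it also has an outside gap in cell $\ell$, which must lie left of its window. Its own two cell indices are thus at least $\ell$ and $\ell'$, and by maximality they are equal to them. Its own $\sigma$ is then coordinatewise at least the chosen one, and hence equal to it. Only the chosen term survives, so its coefficient is zero, a contradiction. This completes the induction. ∎

In particular, an allocation that is a nonconstant function of the measured mean bias is not exact. An exact rule has to learn from the tails it discards. We now show that this is enough.

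Put $y_j=-x_{n+1-j}$, so that $x_1,x_2,\dots$ and $y_1,y_2,\dots$ list the two tails from the outside in. In *state* $(i,j)$ our rule has removed $x_1,\dots,x_i$ and $y_1,\dots,y_j$, and it uses only these. For $\theta>0$ define the index
$$\mu^x_\theta(i)=e^{-i/\theta^3}\min_{\theta<w<i}\frac{x_i-x_{i-w}}{w-\theta},$$
where $w$ is an integer and $\min\emptyset=\infty$. Define $\mu^y_\theta(j)$ in the same way. A *$\theta$-step* removes the next point on the side with the larger index. Ties go to the side with fewer removals, and then to the left.

The minimum is an optimistic estimate of the length saved by one more removal, and the exponential factor discourages unequal tails. Minimizing over recent stretches and analyzing the last removal are ideas from rotting bandits [20, 21]. The offset $\theta$ resembles the penalty in the endpoint density estimator of [22].

Let $K=\lceil12\sqrt{m\log m}\rceil$. Call a state *mirrored* if $|i-j|\le K$ and
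$$x_i-x_t\ge y_{i-K}-y_{t+K}\quad(1\le t\le i-2K),\qquad y_j-y_t\ge x_{j-K}-x_{t+K}\quad(1\le t\le j-2K).$$
Starting from $(0,0)$, make $m$ removals as follows:

1. In a mirrored state with $|i-j|<K$, take an $m^{1/4}$-step.
2. In a mirrored state with $|i-j|=K$, remove from the side with fewer removals.
3. In any other state, take an $m^{1/2}$-step.

If the final state is $(I,J)$, return $\hat C=[x_I,-y_J]=W_I$. Let $\hat C'$ be the variant that always takes $m^{1/2}$-steps. For both rules the first two removals are on opposite sides, so $I,J\ge1$.

The analysis needs one concentration bound. Let $E_1,\dots,E_{n+1}$ be independent standard exponentials, and put
$$A_i=E_1+\dots+E_i,\qquad B_j=E_{n+1}+\dots+E_{n+2-j},\qquad S=A_{n+1}.$$
Let $Z_\theta\ge0$ be the least number such that, for all $1\le w\le t\le m$,
$$\max\big(|A_t-A_{t-w}-w|,\ |B_t-B_{t-w}-w|\big)\le\frac\theta2+we_t,\qquad e_t=Z_\theta+\frac{|t-m/2|}{7\theta^3}.\tag{5}$$

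**Lemma 3.** *For $\theta,\zeta\ge1$, $\mathbb P[\theta Z_\theta>\zeta]\lesssim\zeta^{-12}$. In particular $\mathbb EZ_\theta^2\lesssim\theta^{-2}$.*

**Proof.** Group the pairs $(w,t)$ by $q\le w<2q$ and $lq\le|t-m/2|<(l+1)q$, where $q$ is a power of 2 and $l\ge0$ is an integer. The increments in one group lie in at most four stretches of at most $3q$ exponentials. By the Doob and Marcinkiewicz–Zygmund inequalities, the probability that one of them deviates from its mean by more than $u$ is $\lesssim q^{14}u^{-28}$.

Put $\omega=q/\theta^2$. If $Z_\theta>\zeta/\theta$, some group has a deviation above $u=\theta(\frac12+\omega\zeta+l\omega^2/7)$. Summing over $l$ and then over the geometric sequence of values of $\omega$ gives
$$\mathbb P[\theta Z_\theta>\zeta]\lesssim\sum_\omega\left(\frac{\omega^{14}}{(1+\omega\zeta)^{28}}+\frac{\omega^{12}}{(1+\omega\zeta)^{27}}\right)\lesssim\zeta^{-12}.\qquad∎$$

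**Proposition 4.** *The rules $\hat C$ and $\hat C'$ are valid and exact, and the intervals they report do not depend on the bias. Moreover:*

*(a) $\sup_{f\in\mathcal S}\mathcal E(\hat C,f)\lesssim n^{-3/4}$.*

*(b) $\sup_{f\in\mathcal U}\mathcal E(\hat C,f)\lesssim\sqrt{\log n/n}$ and $\sup_{f\in\mathcal U}\mathcal E(\hat C',f)\lesssim n^{-1/2}$.*

*(c) If $f\in\mathcal S$ is Lipschitz near its $\alpha/2$-quantile, then $\mathcal E(\hat C,f)=O(1/n)$, with a constant depending on $f$.*

**Proof.** Both rules use only differences of removed points. This gives bias invariance, and Prop. 3 gives validity and exactness. By exactness, the excess length of either rule $C$ equals $\mathbb ED$, where
$$D=|C|-\Lambda_f(V)\ge0 .$$

*Step 1: a good event.* Let $Q$ be the quantile function of $f\in\mathcal U$. Its derivative $Q'=1/f(Q)$ is nonincreasing and then nondecreasing. We may take $x_i=Q(A_i/S)$. With $g(t)=Q'(t/S)/S$ and $\tilde g(t)=g(S-t)$,
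$$x_i-x_t=\int_{A_t}^{A_i}g,\qquad y_j-y_t=\int_{B_t}^{B_j}\tilde g .$$

Let $\Xi=\max_{t\le m}\max(|A_t-t|,|B_t-t|)$. Doob's inequalities give $\mathbb E\Xi^2\lesssim m$ and $\mathbb P[\Xi>u]\le4e^{-u^2/(4m)}$ for $0\le u\le m$. Let $G$ be the event that
$$\Xi\le K/3,\qquad|S-n|\le n^{2/3},\qquad Z_{m^{1/4}}\le\tfrac1{10},\qquad Z_{m^{1/2}}\le\tfrac1{10}.$$
By these bounds and Lemma 3, $\mathbb P(G^c)\lesssim n^{-3}$. Since $D\le x_n-x_1$ and $\mathbb E(x_n-x_1)^2\le2n$, we get $\mathbb E[D\mathbf 1_{G^c}]\lesssim1/n$. From now on we work on $G$.

By Chebyshev's inequality, $Q(u)$ is within $\min(u,1-u)^{-1/2}$ of the mean. Also $Q'\ge Q'(u)$ throughout $[u/2,u]$ or throughout $[u,(1+u)/2]$. Hence $Q'\lesssim1$ on $[\alpha/5,1-\alpha/5]$. With $t_0=\lceil m/4\rceil$ this gives
$$g\lesssim1/n\ \text{ on }[A_{t_0},A_m],\qquad\tilde g\lesssim1/n\ \text{ on }[B_{t_0},B_m].\tag{6}$$

*Step 2: the best shift.* The returned interval corresponds to $[A_I,S-B_J]$. Shifting this left by $h$ keeps the coverage and saves the length
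$$\Gamma(h)=\int_{B_J}^{B_J+h}\tilde g-\int_{A_I-h}^{A_I}g .$$
Thus $D$ is the maximum of $\Gamma$ over $[-B_J,A_I]$. Our argument does not use the tie-breaking convention, so we may exchange the two sides and assume a maximizer $h\ge0$. We choose it so that $\tilde g$ is nonincreasing on $(0,B_J+h)$:

- For (a) and (c), take $h=(A_I-B_J)/2$. Then $B_J+h<S/2$, and $\tilde g=g$ is nonincreasing up to $S/2$.
- For (b), we may assume $D>0$, and we take the smallest positive maximizer. There are $t<h$ arbitrarily close to $h$ with $g(S-B_J-t)>g(A_I-t)$. For these, $S-B_J-t$ lies on the nondecreasing branch of $g$.

Put $r=\tilde g(B_J)>0$, and let $u\ge1$ be the least index with $A_u\ge A_I-h$. Then
$$D\le rh-(x_I-x_u),\qquad A_I-A_u\le h\le A_I-A_{u-1},\tag{7}$$
$$y_{t'}-y_t\ge r(B_{t'}-B_t)\qquad(1\le t\le t'\le J).\tag{8}$$

*Step 3: the last left removal.* It was made in a state $(i,j)$ with $i=I-1$ and $j\le J$. If this state was mirrored, then (8) and $2\Xi\le K$ give
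$$x_i-x_t\ge r(i-t-3K)\qquad(1\le t\le i).\tag{9}$$

Suppose that the removal was a $\theta$-step and that $e_I,e_j\le1/2$ in (5). Put $\gamma=\theta^{-3}$. For $\theta<w<j$, (5) gives
$$B_j-B_{j-w}\ge w-\theta/2-we_j\ge(w-\theta)(1-e_j).$$
By (8), $\mu^y_\theta(j)\ge r(1-e_j)e^{-\gamma j}\ge r\exp(-2e_j-\gamma j)$. The left side was chosen, so $\mu^x_\theta(i)\ge\mu^y_\theta(j)$. Therefore
$$x_i-x_t\ge r\,(i-t-\theta)_+\big(1+\gamma(i-j)-2e_j\big)\qquad(1\le t\le i).\tag{10}$$

Put $v=(i-u-\theta)_+$. By (5) and (7), $h\le(i-u+2)(1+e_I)+\theta/2\le v(1+e_I)+3\theta$. Combining this with (7) and (10) gives
$$0\le D/r\le3\theta+v\big(e_I+2e_j-\gamma(i-j)\big).\tag{11}$$

*Step 4: symmetric errors.* Here $\tilde g=g$. Since $2\Xi\le K$, we have $[B_{t+K},B_{t'-K}]\subset[A_t,A_{t'}]$ whenever $t+2K\le t'\le m$, and likewise with $A$ and $B$ exchanged. By induction every state visited by $\hat C$ is mirrored. Thus $I$, $J$ and $j$ are all $m/2+O(K)$, and $r\lesssim1/n$ by (6).

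Since $A_I\ge B_J$, we have $I-J\ge-2\Xi$. The last left removal was therefore not made under item 2 of the rule, which would give $I-J\le1-K$. It was a $\theta$-step with $\theta=m^{1/4}$. As $\gamma K\to0$, we have $e_I,e_j\le1/2$, so (11) applies.

Put $d=I-j$. From $-2\Xi\le I-J\le d$, both $|I-J|$ and $|d|$ are at most $d+4\Xi$. Using $I+J=m$,
$$|I-m/2|+2|j-m/2|\le\tfrac32|I-J|+2|d|\le\tfrac72(d+4\Xi).$$
Also $v\le I-u\le h+2\Xi\le d/2+3\Xi$. Hence
$$e_I+2e_j-\gamma(d-1)\le3Z_\theta+\gamma(2\Xi+1-d/2)\le M-\gamma v,\qquad M=3Z_\theta+\gamma(5\Xi+1).$$
Now (11) becomes
$$0\le D/r\le3\theta+vM-\gamma v^2\le3\theta+M^2/(4\gamma).\tag{12}$$
By Lemma 3, $\mathbb EM^2\lesssim\theta^{-2}+m\theta^{-6}\asymp\theta^{-2}$. Thus $\mathbb E[D\mathbf 1_G]\lesssim\theta/n\asymp n^{-3/4}$, proving (a).

Inequality (12) also forces $v\le M/\gamma+\sqrt{3\theta/\gamma}$. Since $h\le2v+3\theta$, we get $\mathbb E[h^2\mathbf 1_G]\lesssim\theta^4=m$. Under the hypothesis of (c), $Q'$ is Lipschitz near $\alpha/2$. On $G$, both $A_I/S$ and $B_J/S$ tend to $\alpha/2$ uniformly. So
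$$D=\int_0^h\big(g(B_J+t)-g(A_I-t)\big)\,dt=O(h^2/n^2),$$
which proves (c).

*Step 5: skewed errors.* If the last left removal was an $m^{1/2}$-step, then $\gamma m=m^{-1/2}$ and $e_I,e_j\le1/10+o(1)$. So (11) gives
$$D/r\le5\sqrt m+3mZ_{m^{1/2}}.$$
Otherwise the rule is $\hat C$ and the state was mirrored. Then $h\le i-u+2+2\Xi\le i-u+K$, so (7) and (9) give $D/r\le4K$.

In both cases $r\lesssim1/n$. If $J\ge m/2$, this is (6). If $I>m/2$, then (10) or (9) with $t=t_0$ gives $x_i-x_{t_0}\gtrsim rm$, while $x_i-x_{t_0}\lesssim1$ by (6). Finally $m\,\mathbb EZ_{m^{1/2}}\lesssim\sqrt m$ by Lemma 3. This proves both bounds in (b). ∎

The upper and lower bounds match, which gives our main result.

**Corollary 1.** *With infima over all valid predictors,*
$$\inf_C\sup_{f\in\mathcal S}\mathcal E(C,f)\asymp n^{-3/4},\qquad\inf_C\sup_{f\in\mathcal U}\mathcal E(C,f)\asymp n^{-1/2}.$$
*Among predictors attaining the first rate, the best possible rate over $\mathcal U$ is $\sqrt{\log n/n}$, and $\hat C$ attains it.*

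**Proof.** Combine Prop. 4 with Prop. 1, taking $\kappa=1/5$ in part (c). ∎

Intuitively, equal tails locate the best window to within $\sqrt n$ ranks. Searching among those windows costs the square root of that number of ranks, and each rank has length about $1/n$. The same arithmetic produces the exponent $3/4$ in the Bahadur–Kiefer remainder [24].

Prop. 3 also shows that some shape assumption is necessary for exact rules.

**Corollary 2.** *For each $\varepsilon\in(0,1)$ there are two densities, each giving mass more than $1-\alpha$ to an interval of length $2\varepsilon$, with the following property. For large $n$, every exact allocation rule has expected length at least $1-\varepsilon$ under one of them.*

**Proof.** Let $t=\lceil m/2\rceil$ and $\pi=\sum_{\tau\ge t}p_\tau=1-\sum_{\tau<t}p_\tau$. By Prop. 3, the first expression is unaffected by moves of $x_l$ for $m<l<t+k$, and the second by moves for $t\le l\le m$. So $\pi$ depends, almost everywhere, only on the $t$ smallest and $t$ largest residuals.

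Let $f_+$ and $f_-$ both put mass $0.6\alpha$ uniformly on each of $[-1-\varepsilon,-1]$ and $[1,1+\varepsilon]$. The remaining mass is uniform on $[1-\varepsilon,1]$ for $f_+$ and on $[-1,-1+\varepsilon]$ for $f_-$. The two samples can be coupled so that those $2t$ extreme residuals agree with probability tending to 1. Hence $\mathbb E_+\pi-\mathbb E_-\pi\to0$, uniformly over rules.

With probability tending to 1, all windows with $\tau<t$ have length at least $2-\varepsilon$ under $f_+$, and so do all windows with $\tau\ge t$ under $f_-$. The two expected lengths therefore sum to at least $2-\varepsilon-o(1)$. ∎

## 4 Comparison of Formulations

**Setup.** We compare the methods analytically, by worst-case excess length. We report no numerical experiments. The class $\mathcal S$ models bias alone, and $\mathcal U$ models bias together with skew.

| Method | Bias alone ($\mathcal S$) | Bias and skew ($\mathcal U$) |
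|---|---|---|
| Symmetric | $\infty$ | $\infty$ |
| Asymmetric, equal tails | $\gtrsim n^{-1/2}$ | $\gtrsim1$ |
| Split CP, learned score | $\gtrsim n^{-9/14}$ | $\gtrsim n^{-9/14}$ |
| $\hat C$ | $\asymp n^{-3/4}$ | $\asymp\sqrt{\log n/n}$ |
| Best valid predictor for the class | $\asymp n^{-3/4}$ | $\asymp n^{-1/2}$ |

*Table 1: Worst-case excess expected length over the oracle.*

**Results.** The first row holds because the symmetric length is at least $2|b|-L^0_{sym}$ and $b$ is arbitrary. For standard exponential errors, the asymmetric length tends to $\log((2-\alpha)/\alpha)$ and the oracle length to $\log(1/\alpha)$. At $\alpha=0.1$ the former is about 28% longer, however large the calibration set. The other entries follow from Section 3.

**Practical Recommendation.** To adapt the tail allocation while keeping every calibration-conditional coverage guarantee of split CP, choose it from the discarded tails only. By Prop. 3 this is necessary and sufficient at every sample size. The gains in length require large calibration sets, and our constants are not tuned. With the 35 calibration patients of [1] and $\alpha=0.1$, we have $m=3$ and $\hat C$ is a fixed window.

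## 5 Conclusion

For symmetric unimodal errors, an unknown additive bias costs order $n^{-3/4}$ in expected interval length. Fixed asymmetric adjustments and held-out debiasing both cost more. Removing calibration points adaptively from the two tails attains the optimal rate, adapts to skew, and preserves the coverage law of split CP. Blindness to the interior characterizes the allocation rules with that law. Our results concern a fixed $\alpha$, predictors built from scalar residuals, and validity under exchangeability. They do not cover quantile-based scores or covariate-dependent bias.
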